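# AN ASYMPTOTICALLY SHARP CONDITION FOR CONVERGENCE OF THE ITERATES OF INFEASIBLE PATH FOLLOWING ALGORITHMS FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider Newton path following algorithms for solvable monotone horizontal linear complementarity problems that keep the products $x_is_i$ between $\nu\tau$ and $\tau/\nu$ and drive the path parameter $\tau$ to zero. The iterates converge to a maximally complementary solution whenever the upper limit of the product of steplength and centering parameter is below an explicit number $\Lambda(\nu)$. Neither strict complementarity nor a rate of decrease of $\tau$ is assumed, and for $\nu\ge 3/4$ the condition always holds. As $\nu\to0$, we have $\Lambda(\nu)\sim\nu/\log(1/\nu)$. Among bounds depending only on $\nu$ this is asymptotically best possible, including the constant: there are linear programs on which full Newton steps with a fixed centering parameter $(1+o(1))\nu/\log(1/\nu)$ produce periodic, nonconvergent primal iterates.

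*Key words.* Linear complementarity problem, interior point algorithm, large neighborhood, degeneracy, shifted analytic center, cycling.

## 1. Introduction

This paper concerns the points generated by interior point methods for the horizontal linear complementarity problem

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{1.1}$$

The data $Q,R\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ are assumed throughout to be monotone:

$$Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge0. \tag{1.2}$$

When (1.1) has several solutions, convergence of the gap and the residual to zero does not by itself imply convergence of the iterates.

For linear programming, Tapia, Zhang and Ye (1995) proved convergence of the iterates when the centering parameter vanishes fast enough, and Gonzaga and Tapia (1997) proved it for the predictor-corrector method. Bonnans and Gonzaga (1996) treated a general class of feasible algorithms for (1.1). The closest result to ours is Theorem 4.13 of Bonnans and Potra (1997). It applies to a generic infeasible algorithm, with steplengths $\theta_k$ and centering parameters $\gamma_k$, whose iterates satisfy $\nu\tau_ke\le x^ks^k\le\nu^{-1}\tau_ke$. It gives convergence under three assumptions:

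1. A strictly complementary solution exists.
2. $\tau_k\to0$ R-linearly.
3. Either $\theta_k\gamma_k\to0$, or $\|x^ks^k/\tau_k-e\|\le\alpha$ for all large $k$. (Their proof, through their Lemma 4.11, requires $\alpha\le1/4$.)

Without strict complementarity, the behavior of the continuous paths is known from Monteiro and Tsuchiya (1996) and Stoer and Wechs (1998), and estimates for the iterates were given by Monteiro and Wright (1994). Special superlinearly convergent methods for this case are due to Mizuno (1996), Stoer, Wechs and Mizuno (1998) and Sturm (1999). Potra (2001) gave conditions under which the iterates of fast methods converge Q-superlinearly. To our knowledge, these works do not determine how much centering a generic algorithm can perform in a large neighborhood without losing convergence of its iterates.

In §2 we describe the generic algorithm and define $\Lambda(\nu)$. In §3 we remove assumptions 1 and 2, requiring only that (1.1) be solvable and that $\tau_k\to0$, and we replace assumption 3 by

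$$\limsup_{k\to\infty}\theta_k\gamma_k<\Lambda(\nu). \tag{1.3}$$

This one condition covers both alternatives in assumption 3. Steps taken from a Euclidean neighborhood of fixed radius $\alpha<1/2$ may even be exempted from it. We also bound the distance to the limit.

In §4 we show that, for any $\epsilon>0$ and all small $\nu$, the theorem becomes false if $\Lambda(\nu)$ is multiplied by $1+\epsilon$. The examples are linear programs whose dimension depends on $\nu$, treated by the ordinary feasible long-step method. Periodic behavior of the normalized products $x_is_i$ under a different method, primal-dual affine scaling, was studied by Bruin, Fokkink, Gu and Roos (2014).

**Conventions.** Products and quotients of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. For positive quantities, $f\approx g$ means $f=O(g)$ and $g=O(f)$, componentwise for vectors, and $f\sim g$ means $f/g\to1$. In §3 the implied constants are uniform over the neighborhood, but may depend on the data, the starting point and the fixed parameters.

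## 2. A generic infeasible path following algorithm

We use the framework of Bonnans and Potra (1997). Fix $\nu\in(0,1)$ and a positive triple $(x^0,s^0,\tau_0)$ with $\nu\tau_0e\le x^0s^0\le\nu^{-1}\tau_0e$. Put $a=(b-Qx^0-Rs^0)/\tau_0$. Writing $w=xs/\tau$, define

$$\mathscr V_\nu=\{(x,s,\tau)>0:\ Qx+Rs=b-\tau a,\ \ \nu e\le w\le\nu^{-1}e,\ \ \tau\le\tau_0\}.$$

If (1.1) is solvable, then $\mathscr V_\nu$ is bounded (Bonnans and Potra 1997, Theorem 2.1).

A *step* from $(x,s,\tau)\in\mathscr V_\nu$ with parameters $\gamma\in[0,1]$ and $\theta\in(0,1]$ solves

$$su+xv=\gamma\tau e-xs,\qquad Qu+Rv=(1-\gamma)\tau a, \tag{2.1}$$

and moves to

$$x^+=x+\theta u,\qquad s^+=s+\theta v,\qquad \tau^+=(1-\theta+\theta\gamma)\tau. \tag{2.2}$$

The parameters are arbitrary, except that the new triple must lie in $\mathscr V_\nu$. A *run in* $\mathscr V_\nu$ is an infinite sequence $(x^k,s^k,\tau_k)$ obtained by such steps.

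Let $(u^c,v^c)$ and $(u^a,v^a)$ solve (2.1) for $\gamma=1$ and $\gamma=0$, respectively, and put

$$\lambda=\theta\gamma,\qquad \eta=\theta(1-\gamma).$$

Then $\theta=\lambda+\eta$ and

$$(x^+,s^+)=(x,s)+\lambda(u^c,v^c)+\eta(u^a,v^a),\qquad \tau^+=(1-\eta)\tau. \tag{2.3}$$

Every run therefore satisfies

$$\sum_{i\ge j}\eta_i\sqrt{\tau_i}=\sum_{i\ge j}\frac{\tau_i-\tau_{i+1}}{\sqrt{\tau_i}}\le2\sqrt{\tau_j}. \tag{2.4}$$

This inequality will take the place of a rate assumption.

**The threshold.** For $t>-1$ and $0<r<1$, let

$$\omega(t)=\frac{t-\log(1+t)}{t^2}=\int_0^1\frac{\sigma\,d\sigma}{1+\sigma t},$$

$$g(r)=(1-r)\bigl(1+r\omega(-r)\bigr)=-\frac{(1-r)\log(1-r)}{r}=1-\sum_{j\ge1}\frac{r^j}{j(j+1)}.$$

The function $\omega$ is positive and decreasing, with $\omega(0)=1/2$. The function $g$ decreases strictly from $1$ to $0$. Define $r_\nu\in(0,1)$ and $\Lambda(\nu)$ by

$$g(r_\nu)=\nu,\qquad \Lambda(\nu)=\frac{\nu}{\omega(-r_\nu)}. \tag{2.5}$$

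**LEMMA 2.1.** *If $\nu\ge3/4$, then $\Lambda(\nu)>1$. As $\nu\to0$, we have $\Lambda(\nu)\sim\nu/\log(1/\nu)$.*

PROOF. We have $g(0.43)<0.746$ and $\omega(-0.43)<0.715$. Hence $\nu\ge3/4$ implies $r_\nu<0.43$ and $\omega(-r_\nu)<\nu$.

With $M=1/(1-r_\nu)$, the first equation in (2.5) reads $\log M=\nu(M-1)$. As $\nu\to0$, it follows that $M\to\infty$ and $\omega(-r_\nu)\sim\log M\sim\log(1/\nu)$. □

The next lemma bounds the second order term of the logarithm along a step. It uses the fact that both endpoints of the step lie in the neighborhood.

**LEMMA 2.2.** *Let $0\le\bar\lambda<\Lambda(\nu)$. There is $\kappa\in(0,1)$ such that, for every step with $\lambda\le\bar\lambda$, the vector $t=(x^+-x)/x$ satisfies*

$$\lambda\,\omega(t_i)\le\kappa w_i \tag{2.6}$$

*for all $i$.*

PROOF. We may suppose $\lambda>0$. Choose $\bar r\in(r_\nu,1)$ with $\bar\lambda\omega(-\bar r)<\nu$, and set

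$$\kappa=\nu^{-1}\max\{\bar\lambda\omega(-\bar r),\,g(\bar r)\}<1.$$

If $t_i\ge-\bar r$, then (2.6) follows from $w_i\ge\nu$.

Suppose $t_i=-r$ with $\bar r<r<1$. By (2.1) and (2.2), $x_is_i^+=\tau[(1-\theta)w_i+\lambda+w_ir]$. Hence

$$\nu\le w_i^+=(1-r)\,\frac{(1-\theta)w_i+\lambda(1+w_ir/\lambda)}{(1-\theta)+\lambda}.$$

The fraction is a convex combination of $w_i$ and $1+w_ir/\lambda$. Thus either $(1-r)w_i\ge\nu$ or

$$(1-r)(1+w_ir/\lambda)\ge\nu. \tag{2.7}$$

In the first case, since $\lambda\le1$, the left side of (2.7) is at least $1-r+r\nu\ge\nu$. So (2.7) holds in both cases. As $g(r)\le\kappa\nu$, we obtain

$$1+r\omega(-r)=\frac{g(r)}{1-r}\le\kappa\Bigl(1+\frac{w_ir}{\lambda}\Bigr)\le1+\frac{\kappa w_ir}{\lambda},$$

which gives (2.6). □

## 3. Sufficient conditions for convergence of the iterates

In this section (1.1) is assumed solvable. The main result, Theorem 3.5, follows four lemmas. The exchange of variables and the use of a barrier function on the optimal face come from Bonnans and Gonzaga (1996) and Bonnans and Potra (1997).

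**Large, small and degenerate variables.** If $(x,s)$ and $(x',s')$ are solutions, then (1.2) gives $x^Ts'=(x')^Ts=0$. The solution set is therefore convex. It contains a *maximally complementary* solution $(\bar x,\bar s)$, that is, one whose support contains the support of every solution.

Exchanging $x_i$ with $s_i$, together with the corresponding columns of $Q$ and $R$, preserves (1.2), the neighborhood and the steps. We may thus assume $\bar s=0$. Let $B=\{i:\bar x_i>0\}$ and let $J$ be its complement. The solution set is

$$\{(x,0):\ x_J=0,\ x_B\ge0,\ Q_Bx_B=b\}.$$

A strictly complementary solution exists exactly when $J=\varnothing$. Statements about an empty index set are understood to be void.

Let $K=\{(u,v):Qu+Rv=0\}$ and let $L\subset\mathbb R^B$ be the nullspace of $Q_B$. The quadratic form $u^Tv$ is positive semidefinite on $K$. Its zero set $K_0\subset K$ is therefore a subspace, and

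$$\operatorname{dist}((u,v),K_0)^2=O(u^Tv)\quad\text{on }K. \tag{3.1}$$

Adding arbitrary elements of $L$ to $u_B$ in (1.2) shows that

$$(u,v)\in K\quad\Longrightarrow\quad v_B\in L^\perp. \tag{3.2}$$

Put $\tilde x=(\bar x-x^0)/\tau_0$ and $\tilde s=-s^0/\tau_0$. Then $Q\tilde x+R\tilde s=a$, so on $\mathscr V_\nu$

$$(x+\tau\tilde x-\bar x,\ s+\tau\tilde s)\in K. \tag{3.3}$$

Estimates of the following type are known (Monteiro and Wright 1994, Stoer and Wechs 1998). We prove the version needed here.

**LEMMA 3.1.** *On $\mathscr V_\nu$ we have $x_B\approx1$, $s_B\approx\tau$, $x_J\approx\sqrt\tau$ and $s_J\approx\sqrt\tau$.*

PROOF. By (3.3) and boundedness,

$$0\le(x+\tau\tilde x-\bar x)^T(s+\tau\tilde s)=-\bar x^Ts+O(\tau).$$

Hence $s_B=O(\tau)$, and by (3.1) the vector (3.3) is within $O(\sqrt\tau)$ of $K_0$. That vector thus violates the constraints of the polyhedral cone

$$\mathscr C=\{(p,q)\in K_0:\ q_B=0,\ p_J\ge0,\ q_J\ge0\}$$

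by $O(\sqrt\tau)$. The distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman 1952). So the vector (3.3) is within $O(\sqrt\tau)$ of $\mathscr C$.

If $(p,q)\in\mathscr C$, then $(\bar x+\epsilon p,\epsilon q)$ solves (1.1) for small $\epsilon>0$, whence $p_J=q_J=0$. It follows that $x_J,s_J=O(\sqrt\tau)$. The lower bounds now follow from $x=O(1)$ and $xs\ge\nu\tau e$. □

**The shifted analytic center.** The function

$$x_B\mapsto (s_B^0)^Tx_B/\tau_0-\sum_{i\in B}\log x_i$$

is strictly convex and has compact sublevel sets in the positive orthant. Let $x_B^*$ be its minimizer subject to $Q_Bx_B=b$, and put $x_J^*=0$. We call $(x^*,0)$ the *shifted analytic center*. For $J=\varnothing$ this agrees with the definition of Bonnans and Potra (1997).

The optimality condition is $\tilde s_B+e/x_B^*\in L^\perp$. Together with (3.2) and (3.3), it gives

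$$s_B/\tau-e/x_B^*\in L^\perp\quad\text{on }\mathscr V_\nu. \tag{3.4}$$

We measure the distance to the center by

$$D(x)=\sum_{i\in B}\Bigl(\frac{x_i}{x_i^*}-1-\log\frac{x_i}{x_i^*}\Bigr),\qquad d=\|x_B-x_B^*\|.$$

The gradient with respect to $x_B$ is $\nabla D=(x_B-x_B^*)/(x_Bx_B^*)$. By Lemma 3.1, $D=O(d^2)$ and $d^2=O(D)$ on $\mathscr V_\nu$.

**The Newton directions.** Write $h=u_B^c$ and $H=\operatorname{diag}(w_B/x_B^2)$. The diagonal entries of $H$ are $\approx1$.

**LEMMA 3.2.** *On $\mathscr V_\nu$ the following estimates hold:*

(i) $(u^c,v^c)=O(1)$ *and* $(u^a,v^a)=O(\sqrt\tau)$;

(ii) $h=O(d+\sqrt\tau)$ *and* $d=O(\|h\|+\sqrt\tau)$;

(iii) $\nabla D^Th=-h^THh+O\bigl(\sqrt\tau(d+\sqrt\tau)\bigr)$.

PROOF. If $(u,v)\in K$, then $\sum_iw_i(u_i/x_i)(v_i/s_i)=u^Tv/\tau\ge0$, so

$$\sum_iw_i\Bigl(\frac{u_i^2}{x_i^2}+\frac{v_i^2}{s_i^2}\Bigr)\le\sum_iw_i\Bigl(\frac{u_i}{x_i}+\frac{v_i}{s_i}\Bigr)^2. \tag{3.5}$$

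Apply this to $(u^c,v^c)$ and to $(u^a-\tau\tilde x,v^a-\tau\tilde s)$. The respective values of $u/x+v/s$ are $e/w-e$ and $-e-\tau\tilde x/x-\tau\tilde s/s$. Since $\tau/x_i$ and $\tau/s_i$ are bounded, both Newton directions satisfy $u/x=O(1)$ and $v/s=O(1)$.

By Lemma 3.1, both directions are bounded and satisfy $u_J,v=O(\sqrt\tau)$, hence also $Q_Bu_B=O(\sqrt\tau)$. Moreover,

$$Q_B(x_B-x_B^*)=-Q_Jx_J-Rs-\tau a=O(\sqrt\tau).$$

Thus $u_B^a$, $h$ and $x_B-x_B^*$ are all within $O(\sqrt\tau)$ of $L$.

Let $y$ be any of these three vectors, and let $G$ be diagonal with entries $\approx1$. Then

$$Gy-f\in L^\perp\quad\Longrightarrow\quad y=O(\|f\|+\sqrt\tau), \tag{3.6}$$

because the projection $p$ of $y$ on $L$ satisfies $p^TGp=p^Tf+O(\sqrt\tau\|p\|)$.

Divide the first equation of (2.1) by $\tau x$. For $\gamma=0$, relations (3.2) and (3.3) give

$$Hu_B^a=-\bigl[(s_B+\tau\tilde s_B)+(v_B^a-\tau\tilde s_B)\bigr]/\tau\in L^\perp,$$

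and (3.6) completes the proof of (i). For $\gamma=1$, relations (3.2) and (3.4) give

$$\xi:=Hh+\nabla D=e/x_B^*-s_B/\tau-v_B^c/\tau\in L^\perp.$$

Applying (3.6) with $y=h$ and with $y=x_B-x_B^*$ proves (ii). Finally, $\xi=O(d+\sqrt\tau)$ and $\xi^Th=O(\sqrt\tau\|\xi\|)$, which proves (iii). □

Near the path, inequality (2.6) holds for the large variables without a restriction on $\lambda$.

**LEMMA 3.3.** *Let $0\le\alpha<1/2$. There is $\kappa\in(0,1)$ such that (2.6) holds for all $i\in B$ at every step with $\|w-e\|\le\alpha$ and $\tau$ sufficiently small.*

PROOF. Put $p=u^c/x$, $q=v^c/s$ and $\beta=e-w$. Then $p+q=\beta/w$, $\sum_jw_jp_jq_j\ge0$, and

$$w_jp_jq_j\le\beta_j^2/(4w_j)\le\beta_j^2/2.$$

Suppose $p_i=-r<0$. Then

$$r\beta_i+w_ir^2=-w_ip_iq_i\le(\alpha^2-\beta_i^2)/2.$$

Since $2w_i\ge1$, this gives $(r+\beta_i)^2\le\alpha^2$, so $w_i\ge1-\alpha+r$. By (3.5), $w_ir^2\le2\alpha^2\le1/2$. Thus $r^2(1/2+r)\le1/2$, which forces $r<2/3$. Consequently

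$$\omega(\lambda p_i)\le\omega(-r)=\sum_{j\ge0}\frac{r^j}{j+2}\le\frac12+\frac{r}{3(1-r)}\le\frac12+r\le w_i-\Bigl(\frac12-\alpha\Bigr).$$

If $p_i\ge0$, the same final bound follows from $\omega(\lambda p_i)\le1/2$.

For $i\in B$, Lemmas 3.1 and 3.2 give $t_i=\lambda p_i+O(\sqrt\tau)$. As $\omega$ is Lipschitz on $[-3/4,\infty)$, we get $\omega(t_i)\le w_i-(1/2-\alpha)/2$ for small $\tau$. Since $w_i\le3/2$ and $\lambda\le1$, we may take $\kappa=1-(1/2-\alpha)/3$. □

**LEMMA 3.4.** *Fix $\kappa\in(0,1)$. There are $c\in(0,1]$ and $C>0$ such that every step for which (2.6) holds on $B$ satisfies*

$$D(x^+)\le(1-c\lambda)D(x)+C\theta\sqrt\tau\bigl(\sqrt{D(x)}+\sqrt\tau\bigr). \tag{3.7}$$

PROOF. Set $\rho=\sqrt\tau(d+\sqrt\tau)$. By the definition of $\omega$,

$$D(x^+)-D(x)=\nabla D^T(x_B^+-x_B)+\sum_{i\in B}\omega(t_i)t_i^2.$$

By Lemma 3.2, $x_B^+-x_B=\lambda h+O(\eta\sqrt\tau)$, and the first term on the right equals $-\lambda h^THh+O(\theta\rho)$.

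For $i\in B$, the same lemma gives $t_i^2=\lambda^2h_i^2/x_i^2+O(\eta\rho)$. Also $\omega(t_i)=O(1)$, because $1+t_i=x_i^+/x_i\approx1$. By (2.6), the sum is therefore at most $\kappa\lambda h^THh+O(\eta\rho)$. Hence

$$D(x^+)\le D(x)-(1-\kappa)\lambda h^THh+O(\theta\rho).$$

Lemma 3.2(ii) gives $D(x)=O(h^THh+\tau)$, and $\lambda\tau\le\theta\rho$. This proves (3.7). □

**THEOREM 3.5.** *Suppose that the monotone problem (1.1) is solvable, and consider a run in $\mathscr V_\nu$ with $\tau_k\to0$. Put $\lambda_k=\theta_k\gamma_k$.*

(a) *If $\sum_k\lambda_k<\infty$, then $(x^k,s^k)$ converges to a maximally complementary solution $(x^\infty,s^\infty)$, and*

$$\|(x^k,s^k)-(x^\infty,s^\infty)\|=O\Bigl(\sqrt{\tau_k}+\sum_{i\ge k}\lambda_i\Bigr).$$

(b) *Suppose that $\sum_k\lambda_k=\infty$, and that there are $\bar\lambda<\Lambda(\nu)$ and $\alpha<1/2$ such that each sufficiently large $k$ satisfies at least one of*

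$$\lambda_k\le\bar\lambda,\qquad \|x^ks^k/\tau_k-e\|\le\alpha.$$

*Then $(x^k,s^k)$ converges to the shifted analytic center. Moreover, there are $c',C'>0$ such that, for all sufficiently large $j$ and all $k\ge j$,*

$$\|(x^k,s^k)-(x^*,0)\|\le C'\Bigl[\sqrt{\tau_j}+\exp\Bigl(-c'\sum_{i=j}^{k-1}\lambda_i\Bigr)\Bigr]. \tag{3.8}$$

*In particular, the run converges to a maximally complementary solution if (1.3) holds, and this is always the case when $\nu\ge3/4$.*

PROOF. (a) By (2.3) and Lemma 3.2(i), step $i$ has length $O(\lambda_i+\eta_i\sqrt{\tau_i})$. Summing and using (2.4) gives convergence and the estimate. The limit is a solution, and $x_B^\infty>0$ by Lemma 3.1.

(b) By Lemmas 2.2, 3.3 and 3.4, inequality (3.7) holds at all sufficiently late steps. Fix a large $j$, and for $i\ge j$ put $G_i=(D(x^i)+\tau_j)^{1/2}$. Then

$$G_{i+1}^2\le(1-c\lambda_i)G_i^2+c\lambda_i\tau_j+2C\theta_i\sqrt{\tau_i}\,G_i.$$

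Use $G_{i+1}\le(G_i+G_{i+1}^2/G_i)/2$, $G_i\ge\sqrt{\tau_j}$ and $\theta_i=\lambda_i+\eta_i$. With $A=(1+2C/c)\sqrt{\tau_j}$, we obtain

$$G_{i+1}-A\le(1-c\lambda_i/2)(G_i-A)+C\eta_i\sqrt{\tau_i}.$$

Iterating and applying (2.4) yields

$$G_k\le A+G_j\exp\Bigl(-\frac c2\sum_{i=j}^{k-1}\lambda_i\Bigr)+2C\sqrt{\tau_j}.$$

By Lemma 3.1, $G_j=O(1)$ and the left side of (3.8) is $O(G_k)$. This proves (3.8). Convergence follows on letting first $k\to\infty$ and then $j\to\infty$.

The last assertion follows from (a), (b) and Lemma 2.1. □

The condition $\theta_k\gamma_k\to0$ implies (1.3). A run that eventually satisfies $\|w^k-e\|\le1/4$ has a tail in $\mathscr V_{3/4}$, where (1.3) is automatic. Thus (1.3) alone covers both cases of the theorem of Bonnans and Potra.

## 4. Asymptotic sharpness of the condition

We now construct nonconvergent runs with $\theta_k=1$ and a constant $\gamma_k=\gamma$. We first find periodic solutions of the Newton equation for one coordinate. We then combine many of them so that the primal and dual displacements are orthogonal.

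**Scalar orbits.** Fix $\nu,\gamma\in(0,1)$ and an integer $p\ge2$. An *orbit* is a pair of positive $p$-periodic scalar sequences $(x_k,z_k)_{k\in\mathbb Z}$ with

$$z_k(x_{k+1}-x_k)=\gamma(1-x_kz_{k+1}),\qquad \nu\le x_kz_k\le\nu^{-1}. \tag{4.1}$$

Its *correlations* are

$$F_j=\sum_{k=0}^{p-1}(x_{k+1}-x_k)z_{k+j}.$$

They are $p$-periodic in $j$, and $F_0+\dots+F_{p-1}=0$.

**LEMMA 4.1.** *Consider a finite list of orbits, with repetitions allowed, in which some sequence $(x_k)$ is nonconstant. Suppose that the sum of $F_j$ over the list vanishes for $j=0,\dots,p-2$. Then there are a linear program and a feasible run in $\mathscr V_\nu$ for its optimality system, with $\theta_k=1$ and $\gamma_k=\gamma$, such that $x^k$ is periodic and nonconstant.*

PROOF. Introduce a coordinate $(i,j)$ for each orbit $i$ in the list and each shift $j\in\{0,\dots,p-1\}$. Set $x^k_{(i,j)}=x^{(i)}_{k+j}$ and $z^k_{(i,j)}=z^{(i)}_{k+j}$. For all $k,k'$,

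$$(x^{k+1}-x^k)^Tz^{k'}=\sum_iF^{(i)}_{k'-k}=0.$$

Let $E$ be the span of the differences $x^{k+1}-x^k$, so that $z^k\in E^\perp$. Let $Q$ and $R$ be the orthogonal projections on $E^\perp$ and $E$, and put $b=Qx^0$. Then (1.2) holds, and (1.1) is the optimality system of

$$\min\{0^Tx:\ Qx=b,\ x\ge0\}.$$

It has the strictly complementary solution $(x^0,0)$.

Put $\tau_k=\gamma^k$ and $s^k=\tau_kz^k$. The triples $(x^k,s^k,\tau_k)$, $k\ge0$, are feasible and belong to $\mathscr V_\nu$. Multiplying the equation in (4.1) by $\tau_k$ shows that their successive differences solve (2.1). □

For an orbit, write

$$t_k=x_{k+1}/x_k-1,\qquad w_k=x_kz_k,\qquad y_k=x_kz_{k+1}.$$

Then

$$w_kt_k=\gamma(1-y_k),\qquad w_{k+1}=(1+t_k)y_k,\qquad z_{k+1}=y_k/x_k, \tag{4.2}$$

and, with sums over one period,

$$F_0=\gamma\sum_k(1-y_k),\qquad F_1=\sum_kt_ky_k. \tag{4.3}$$

Since $\sum_k\log(1+t_k)=0$, we also have $F_1=\sum_k(\omega(t_k)-w_k/\gamma)t_k^2$. Thus (2.6) forces $F_1<0$ on every orbit with nonconstant $x$. We shall show that slightly above the threshold $F_1$ can be positive and all the correlations can be cancelled.

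**Construction of orbits.** Fix an integer $m\ge4$. For a large integer $N$, put

$$\ell=\lceil\log N\rceil,\quad \nu=N^{-m-3},\quad c=(m-3)\ell,\quad \gamma=\nu/c,\quad \delta=\ell^{-2},\quad p=\ell^4. \tag{4.4}$$

From now on asymptotic notation refers to $N\to\infty$, with constants depending only on $m$. The symbol $\tilde O$ hides in addition a fixed power of $\ell$. In particular $p=\tilde O(1)$. Define

$$W_j=N^{\min\{j,m\}},\qquad \Phi=(F_j/W_j)_{j=0}^{p-2}\in\mathbb R^{p-1}.$$

Let $e_0,\dots,e_{p-2}$ be the unit vectors, and set $e_{p-1}=0$.

We start from $x_{-1}=z_{-1}=1$ and apply (4.2) at the times $k=-1,\dots,p-2$. At a *jump* we prescribe $t_k$, and (4.2) determines $y_k$. At every other time, called *free*, we prescribe $y_k$, and (4.2) determines $t_k$. We use three rules.

- The time before each jump is free, with $y=\nu$.
- At other free times $y=1$, unless stated otherwise.
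- The last jump, called the *closing jump*, occurs no later than time $p-3$ and returns $x$ to $1$.

The closing jump is followed by at least one free time with $y=1$. Hence $x_{p-1}=z_{p-1}=1$, and the sequences extend periodically. All prescribed numbers will be rational, so the orbits will be rational.

At a jump $k$ we have $t_{k-1}>0$ and

$$w_k=\nu(1+t_{k-1})>\nu,\qquad y_k=1-c(1+t_{k-1})t_k. \tag{4.5}$$

In particular, at a jump with $t_{k-1}=o(1)$ and $t_k=O(\delta)$,

$$y_k=1+O(1/\ell),\qquad w_{k+1}=1+O(1/\ell). \tag{4.6}$$

**LEMMA 4.2.** *For large $N$ and each of the four vectors $\pm e_0,\pm e_1$, there is a rational orbit for which a positive multiple of $\Phi$ differs from that vector by $o(1)$ in the 1-norm.*

PROOF. *The vectors $\pm e_0$.* Prescribe $y_{-1}=Y\in\{1,3\}$, and place the closing jump at time $1$. Then $t_{-1},t_0,t_1=O(\gamma)$, and $y_1=1+O(\nu)$ by (4.5). All $w_k$ lie in $[\nu,4]$. By (4.3),

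$$F_0=\gamma(2-Y+O(\nu)).$$

Since $z_k=O(1)$, every $F_j$ is $O(\gamma)$. As $W_j\ge N$ for $j\ge1$, we get $\|\Phi/\gamma-(2-Y)e_0\|_1=\tilde O(1/N)$.

*The vector $-e_1$.* Prescribe a jump $t_0=\delta$, and place the closing jump at time $2$. Then $t_{-1},t_1=O(\gamma)$ and $t_2=-\delta/(1+\delta)+O(\gamma)$. By (4.5) and (4.6), all $w_k$ lie in $[\nu,2]$, and

$$F_1=\delta+t_2-c\delta^2-ct_2^2+\tilde O(\gamma)\le-\delta^2.$$

Also $F_0=O(\gamma)$ and $F_j=O(1)$ for all $j$. Thus $\Phi_1\le-\delta^2/N$, while all other components are $O(N^{-2})$. We divide by $|\Phi_1|$.

*The vector $e_1$.* Here $x$ drops once by a large factor and then recovers slowly. Let $M=N^{m-2}$, and define the integer $T$ by

$$(1+\delta)^T\le M<(1+\delta)^{T+1}.$$

Then $T=O(\ell^3)$ and $T\delta\ge\log M-\delta$. Prescribe

- a jump $t_0=-1+1/M$;
- the free values $y_1=\dots=y_m=1/M$;
- jumps $t_k=\delta$ at $k=m+2,m+4,\dots,m+2T$;
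- the closing jump at time $m+2T+2\le p-3$.

By (4.5), $1\le y_0\le c+2$, so $w_1=y_0/M\ge1/M$. Induction with (4.2) and (4.6) shows that $w_k\ge1/M$ and $0\le t_k\le\gamma M$ at all free times before the closing jump. Together these times multiply $x$ by $1+\tilde O(N^{-5})$. The closing jump therefore has size $O(\delta)$, and (4.6) applies to it too. All $w_k$ lie in $[\nu,2]$, so we have an orbit.

Free times contribute nonnegative terms to $F_1$. Hence

$$F_1\ge-(c+2)+T\delta\bigl(1-O(1/\ell)\bigr)-O(\delta)\ge\log M-c-O(1)=\ell-O(1)\ge1.$$

By (4.3), $F_0=\tilde O(\gamma)$. For $j\ge2$, the terms of $F_j$ are

$$(x_{k+1}-x_k)z_{k+j}=t_k\,y_{k+j-1}\,\frac{x_k}{x_{k+j-1}}.$$

Each is $\tilde O(M)$, because $1/M\le x_k\le2$ for all $k$.

For $2\le j\le m$, each term is in fact $\tilde O(1)$. Indeed, if none of $k,\dots,k+j-2$ is $0$ modulo $p$, the last quotient is $O(1)$. Otherwise $k+j-1$ is congruent to one of $1,\dots,m-1$, and $y_{k+j-1}=1/M$.

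Thus $\Phi_1\ge1/N$, while all other components are $\tilde O(N^{-2})$. We divide by $\Phi_1$. □

The other correlations are produced by a small displacement of $x$ together with a high peak of $z$.

**LEMMA 4.3.** *Let $N$ be large, and let $q\ge2$ and $d\in\{1,2,3\}$ be integers with $q+d\le p-3$. For each sign $\sigma=\pm1$ there is a rational orbit with*

$$\bigl\|\Phi/\delta-\sigma(e_q-W_qN^{-m}e_{p-d})\bigr\|_1=o(1),$$

*uniformly in $q$ and $d$.*

PROOF. Prescribe a jump $t_0=\sigma\delta$, the free values

$$y_k=\max\{1,\ W_qN^{-2(q-1-k)}\},\qquad 1\le k\le q-1,$$

and the closing jump at time $q+d$. Note that $y_1\le N^2$.

Induction with (4.2) and (4.6) shows that, at each free time $k$ with $1\le k<q+d$,

$$w_k\ge y_{k-1}/2,\qquad \max\{1,y_k\}\le2N^2y_{k-1},\qquad |t_k|\le4\gamma N^2.$$

It follows that $x_k=1+O(\delta)$ for all $k$. The increments of $x$ at the two jumps are $\sigma\delta+\tilde O(\gamma N^2)$ and $-\sigma\delta+\tilde O(\gamma N^2)$. By (4.2), (4.5) and (4.6), $\nu\le w_k\le2N^m\le\nu^{-1}$, so we have an orbit. Since $z_k=O(N^m)$ and $\gamma N^{m+2}\le1/N$,

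$$F_j=\sigma\delta(z_j-z_{q+d+j})+\tilde O(1/N). \tag{4.7}$$

Within one period, the relation $z_{k+1}=y_k/x_k$ gives

- $z_0,z_{q+d}=O(\nu)$;
- $z_q=W_q(1+O(\delta))$;
- $z_{q-i}=O(W_qN^{-2i})$ for $1\le i<\min\{q,m\}/2$;
- $z_k=O(1)$ at all other indices.

Since $W_q\le N^iW_{q-i}$, we have $z_j/W_j=O(1/N)$ for $0\le j\le p-2$, $j\ne q$. For $j=q$ the quotient is $1+O(\delta)$.

In the second term of (4.7), the listed values $z_{q-i}$, including $z_q$, occur at $j=p-d-i$, where $W_j=N^m$. Thus $z_{q+d+j}/W_j=O(1/N)$ for $j\ne p-d$. For $j=p-d$ the quotient is $W_qN^{-m}(1+O(\delta))$.

After division by $\delta$, the total error in the 1-norm is $O(\delta)+\tilde O(1/N)$. □

**THEOREM 4.4.** *For every $\epsilon>0$ there is $\nu_\epsilon>0$ with the following property. For each $\nu\in(0,\nu_\epsilon)$ there are a solvable linear program, a number*

$$0<\gamma\le(1+\epsilon)\frac{\nu}{\log(1/\nu)},$$

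*and a feasible run in $\mathscr V_\nu$ with $\theta_k=1$, $\gamma_k=\gamma$ and $\tau_k=\gamma^k\to0$, such that $x^k$ is periodic and nonconstant.*

PROOF. First take the parameters (4.4). Collect the orbits of Lemma 4.2 and those of Lemma 4.3, with both signs, for

$$d=1,\ \ 2\le q\le p-4,\qquad\text{and}\qquad d\in\{2,3\},\ \ q=m.$$

Up to positive factors and errors that are uniformly $o(1)$ in the 1-norm, their vectors $\Phi$ are

$$\pm e_0,\ \dots,\ \pm e_{p-4},\qquad \pm(e_m-e_{p-3}),\qquad \pm(e_m-e_{p-2}).$$

Suppose some $f$ with $\|f\|_\infty=1$ satisfied $f^T\Phi>0$ for all these orbits. Then $f_j=o(1)$ uniformly for $j\le p-4$, and $f_{p-3}$ and $f_{p-2}$ would both equal $f_m+o(1)$. This is impossible for large $N$.

By the separation theorem, $0$ is therefore a convex combination of the vectors $\Phi$. As they are rational, the coefficients can be chosen rational. Clearing denominators gives a nonempty finite list of orbits with $\sum\Phi=0$. Each orbit has $\Phi\ne0$, so its sequence $(x_k)$ is nonconstant. Lemma 4.1 now gives a run with periodic, nonconstant $x^k$ and

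$$\gamma=\frac{\nu}{(m-3)\ell}\le\frac{m+3}{m-3}\cdot\frac{\nu}{\log(1/\nu)}.$$

Choose $m$ with $(m+3)/(m-3)<1+\epsilon$. For an arbitrary small $\nu$, take $N=\lfloor\nu^{-1/(m+3)}\rfloor$ and $\nu'=N^{-m-3}$. Then $\nu'\ge\nu$ and $\nu'\sim\nu$. The run constructed for $\nu'$ lies in $\mathscr V_{\nu'}\subset\mathscr V_\nu$ and satisfies the required bound. □

In these examples $u^Tv=0$, so $(x^k)^Ts^k/n=\tau_k$. They are therefore runs of the usual feasible long-step method (Wright 1997, Chapter 5) with a fixed centering parameter, in which the full step is always accepted. The zero objective is inessential: one may append an independent variable with cost $1$ and iterates $x_{n+1}^k=\tau_k$, $s_{n+1}^k=1$.

To combine the two theorems, let $\Lambda^*(\nu)$ be the supremum of the numbers $\bar\lambda\in[0,1]$ with the following property: for every solvable monotone problem of any dimension, every run in $\mathscr V_\nu$ with $\tau_k\to0$ and $\theta_k\gamma_k\le\bar\lambda$ for all large $k$ converges.

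**COROLLARY 4.5.** *We have $\Lambda^*(\nu)\ge\min\{1,\Lambda(\nu)\}$ for all $\nu\in(0,1)$, and $\Lambda^*(\nu)=1$ for $\nu\ge3/4$. Moreover,*

$$\lim_{\nu\to0}\frac{\Lambda^*(\nu)\log(1/\nu)}{\nu}=1.$$

PROOF. The lower bounds follow from Theorem 3.5 and Lemma 2.1. The asymptotic upper bound follows from Theorem 4.4. □

We have not determined $\Lambda^*(\nu)$ exactly at any fixed $\nu$ with $\Lambda(\nu)<1$, nor the corresponding threshold for problems of a fixed dimension.
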